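\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newcommand{\eps}{\epsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bfi}{\mathbf{i}}
\newcommand{\bfj}{\mathbf{j}}
\newcommand{\bfz}{\mathbf{z}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

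\title{Second-Order Converse Bounds under Maximal Error for Multiple-Access and Interference Channels with Deterministic Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With deterministic encoders and the maximal error criterion, the capacity regions of the multiple-access channel and the interference channel are unknown. We prove converse bounds relative to these unknown regions, for any number of users and without feedback. For every discrete memoryless channel of either kind, and every error probability below $1/2$, the rates achievable at blocklength $n$ exceed the maximal-error capacity region by at most $O(1/\sqrt n)$. The same bound holds for every error probability below $1$, together with an exponential strong converse, for Gaussian multiple-access and interference channels with arbitrary cross gains, and for discrete multiple-access channels in which distinct input tuples have distinct output distributions. The value $1/2$ cannot be raised in general: we construct a two-user discrete multiple-access channel whose $\eps$-capacity region jumps at $\eps=1/2$, so that the strong converse fails. We also give a multi-letter formula for the maximal-error capacity region in the discrete case. When decoders may randomize, a discrete multiple-access channel satisfies the strong converse if and only if this region is continuous at that channel.
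\end{abstract}

\section{Introduction}

When a channel has several transmitters, it matters whether the probability of error is averaged over the messages or must be small for all of them. The average-error capacity region of the multiple-access channel (MAC) was found in \cite{Ahlswede1971,Liao1972}. Dueck \cite{Dueck1978} showed that with deterministic encoders the maximal-error region can be strictly smaller, and this region is still unknown. (Private randomness at the encoders removes the difference; see \cite{Cai2014}.) The two criteria also respond very differently to small amounts of cooperation \cite{Langberg2016}. For the interference channel, neither region is known, even with Gaussian noise.

Under average error, the converse for the MAC has been refined several times. The strong converse is due to Dueck \cite{Dueck1981} and Ahlswede \cite{Ahlswede1982}. Kosut \cite{Kosut} introduced wringing dependence and used it to show that the rates achievable at blocklength $n$ exceed the capacity region by at most $O(1/\sqrt n)$. Exact second-order terms have recently been found in several cases \cite{Tan2026,Weighted2026}. For interference channels, the strong converses we are aware of concern regimes in which the capacity region has a single-letter description \cite{Le2015,KosutKliewer,FongTan}.

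Under maximal error, Wei and Kosut \cite{Wei2021}, following Moulin \cite{Moulin2013}, proved a second-order bound on the sum rate of the MAC. The first-order term of this bound is the \emph{average-error} sum capacity. As Kosut observes in \cite[Sec.~V-C]{Kosut}, it may therefore differ from the truth by a constant. Such bounds do not even decide whether the maximal-error region depends on the error probability.

This paper answers that question. Let $\calR(n,\eps)$ be the set of rates achievable at blocklength $n$ with deterministic encoders and maximal error $\eps$, and let $\calC$ be the \emph{maximal-error} capacity region. We prove
\begin{equation}\label{eq:intro}
\calR(n,\eps)\subseteq\calC+O\left(\frac1{\sqrt n}\right),
\end{equation}
with an explicit constant, in the following cases:
\begin{itemize}
\item every discrete memoryless MAC or interference channel, for $\eps<1/2$;
\item every Gaussian MAC or interference channel with nonzero direct gains, for $\eps<1$;
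\item every discrete memoryless MAC whose input tuples have distinct output distributions, for $\eps<1$.
\end{itemize}
For given alphabets with at least two output letters, the last case covers all MACs outside a set of measure zero. Some exception is necessary. We construct a two-user discrete MAC on which a rate pair outside $\calC$ is achievable with maximal error $1/2$. Thus the theorem of Dueck and Ahlswede is false under maximal error, and $1/2$ is exactly the point at which it can begin to fail.

The main difficulty in proving \eqref{eq:intro} is that there is no expression for $\calC$ to aim at. The converse must take a code with error $\eps$ and build from it a code with vanishing error. For one transmitter, this can be done by passing to a subcode \cite{AhlswedeDueck}. With several transmitters, a random subcode is good for most message tuples, but the remaining tuples cannot be removed one at a time. We instead use the given code as the inner code of a concatenated scheme, and we show that the outer codes need only $O(\sqrt n)$ nats of redundancy per inner block.

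Two earlier ideas drive this argument. Reverse hypercontractivity, used as in the work of Liu, van Handel and Verd\'u \cite{Liu2019}, bounds the equivocation of the inner code under \emph{every} joint distribution of the messages. The outer decoder follows Ahlswede's method for arbitrarily varying channels \cite{Ahlswede1980}, which we extend to receivers that decode several independently encoded messages. The counterexample uses a shattering argument to make a cooperating transmitter act as a jammer.

Our bounds are one-sided, and we do not obtain a single-letter formula for $\calC$. We also do not resolve the strong converse for the interference channel under average error.

Sec.~\ref{sec:prelim} describes the model. Sec.~\ref{sec:equiv} introduces the worst-case equivocation and proves the two lemmas on which the converse rests. Sec.~\ref{sec:fbl} gives the finite blocklength bound, and Sec.~\ref{sec:asymp} gives its asymptotic consequences. The counterexample is in Sec.~\ref{sec:example}, with one combinatorial proof deferred to the Appendix. Sec.~\ref{sec:conclusion} concludes.

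\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural. We write $[n]=\{1,\ldots,n\}$ and $|x|^+=\max\{0,x\}$. For a vector $R$ and a scalar $g$, the vector $|R-g|^+$ has entries $|R_k-g|^+$. Closure and convex hull are denoted by $\cl$ and $\conv$, the indicator function by $1(\cdot)$, and the binary entropy by $H_b$. The \emph{density} of a subset of a finite set is its probability under the uniform distribution.

\subsection{Problem Setup}

A \emph{network} has $K$ transmitters and finitely many receivers, with no feedback. Transmitter $k$ has input alphabet $\calX_k$ and its own message. Receiver $r$ wants the messages in a nonempty set $\calD_r\subset[K]$, and every message is wanted by some receiver. A MAC has one receiver, which wants all messages. An interference channel has $K$ receivers, with $\calD_r=\{r\}$. The channel is memoryless and is of one of two kinds.
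\begin{itemize}
\item In a \emph{discrete} network all alphabets are finite. Given the input tuple $x$, the output at receiver $r$ has distribution $W_{r,x}$ on $\calZ_r$.
\item In a \emph{Gaussian} network, $Z_r=\sum_k h_{rk}X_k+N_r$ with $N_r$ standard Gaussian, and $h_{rk}\ne0$ for $k\in\calD_r$. Every codeword of transmitter $k$ must have squared norm at most $nS_k$, where $S_k>0$.
\end{itemize}

A \emph{codebook} of length $n$ consists of deterministic maps $[M_k]\to\calX_k^n$ for $k\in[K]$. For a message tuple $i=(i_1,\ldots,i_K)$, let $P_{r,i}$ be the distribution of the output sequence $Z^n$ at receiver $r$, and let $\bbE_{r,i}$ be the corresponding expectation. We write $i_{\calD_r}=(i_k)_{k\in\calD_r}$. A \emph{decoder} for receiver $r$ is a conditional distribution $\phi_r(j|z^n)$ on $j\in\prod_{k\in\calD_r}[M_k]$. A \emph{code} is a codebook with a decoder for each receiver. It has \emph{maximal error at most $\eps$} if
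\begin{equation}\label{eq:maxerr}
\bbE_{r,i}\big[\phi_r(i_{\calD_r}|Z^n)\big]\ge1-\eps\quad\text{for all }r\text{ and all }i.
\end{equation}
Since decoders may randomize, our converse bounds also hold for deterministic decoders. We will use the following consequence of \eqref{eq:maxerr}. If $L$ message tuples with different values of $i_{\calD_r}$ have the same $P_{r,i}$, then
\begin{equation}\label{eq:collision}
L(1-\eps)\le1.
\end{equation}

For $\eps\in(0,1)$, let $\calR(n,\eps)$ be the set of $R\in\bbR_+^K$ for which some code of length $n$ has maximal error at most $\eps$ and $\log M_k\ge nR_k$ for all $k$. Define
\begin{equation}
\calC(\eps)=\cl\,\liminf_{n\to\infty}\calR(n,\eps),\qquad
\calC=\bigcap_{\eps>0}\calC(\eps),\qquad
\calC^+=\cl\bigcup_{\eps<1}\calC(\eps).
\end{equation}
These sets are compact and are closed under decreasing any rate. The \emph{strong converse} is the statement $\calC=\calC^+$. Throughout, we abbreviate
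\begin{equation}
\sigma=\log\frac1{1-\eps}.
\end{equation}

\section{Worst-Case Equivocation}\label{sec:equiv}

\subsection{Motivation and Definitions}

Suppose that a codebook is used many times and that each transmitter applies its own outer code. Under maximal error, the outer codes must work for every combination of outer codewords. The empirical joint distribution of the inner messages can then be far from a product. This suggests measuring the inner codebook as follows.

\begin{definition}
The \emph{worst-case equivocation} of a codebook is
\begin{equation}\label{eq:Hstar}
H^\star=\max_r\,\inf_{\phi}\,\max_i\,\bbE_{r,i}\big[-\log\phi(i_{\calD_r}|Z^n)\big],
\end{equation}
where the infimum is over all decoders for receiver $r$.
\end{definition}

For a discrete network, the minimax theorem gives
\begin{equation}\label{eq:primal}
H^\star=\max_r\,\max_{P_I}\,H(I_{\calD_r}|Z_r^n),
\end{equation}
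where $P_I$ ranges over all joint distributions of the messages. Indeed, the expected loss in \eqref{eq:Hstar} is linear in $P_I$ and convex in $\phi$, and its infimum over $\phi$ is the conditional entropy.

Small equivocation lets a receiver narrow the messages down to a short list. Choosing correctly from the list requires a second property.

\begin{definition}
A codebook is \emph{separated} if, for each receiver $r$, the sets $\conv\{P_{r,i}:i_{\calD_r}=j\}$ are pairwise disjoint as $j$ varies.
\end{definition}

No lower bound on the distance between these sets is required. For a MAC, separation means only that different message tuples have different output distributions.

\subsection{Bounding the Equivocation}

Fano's inequality bounds $H^\star$ by a term of order $\eps n$. The next lemma, with $\theta$ of order $1/\sqrt n$, improves this to $O(\sqrt n)$. Its proof is the smoothing argument of \cite{Liu2019}, applied to each message tuple separately.

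\begin{lemma}\label{lem:smooth}
Consider a code of length $n$ with maximal error at most $\eps$, and let $\theta\in(0,1)$.
\begin{enumerate}
\item For a discrete network, $H^\star\le n\theta\max_r|\calZ_r|+\sigma/\theta$.
\item For a Gaussian network, multiplying every codeword by $(1-\theta)^{-1/2}$ gives a codebook with $H^\star\le\sigma/\theta$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We use reverse hypercontractivity for two kinds of random pairs $(V,V')$. In the first, $V$ has independent coordinates, and $V'$ is formed by resampling each coordinate from its own distribution, independently with probability $\theta$ \cite{Mossel2013}. In the second, $V'=\sqrt{1-\theta}\,V+\sqrt\theta\,G$, where $V$ and $G$ are independent standard Gaussian vectors \cite{Borell1982}. In both cases, every $f$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:rhc}
\bbE\big[\log\bbE[f(V')|V]\big]\ge\frac1\theta\log\bbE\big[f(V)^\theta\big]\ge\frac1\theta\log\bbE[f(V)].
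\end{equation}
The first inequality is the cited result with exponents $0$ and $\theta$. The second holds because $f^\theta\ge f$.

Fix a receiver $r$ with decoder $\phi$. In the discrete case, let $c=1-\theta+\theta|\calZ_r|$ and define the decoder
\begin{equation}
\tilde\phi(j|z^n)=c^{-n}\sum_{v^n\in\calZ_r^n}\phi(j|v^n)\prod_{t=1}^n\big[(1-\theta)1(v_t=z_t)+\theta\big].
\end{equation}
Fix $i$, and let $V\sim P_{r,i}$, which is a product distribution. Each letter has probability at most $1$, so $\tilde\phi(j|V)\ge c^{-n}\bbE[\phi(j|V')|V]$. Applying \eqref{eq:rhc} to $f=\phi(i_{\calD_r}|\cdot)$ and using \eqref{eq:maxerr} gives
\begin{equation}
\bbE_{r,i}\big[-\log\tilde\phi(i_{\calD_r}|Z^n)\big]\le n\log c+\frac\sigma\theta\le n\theta|\calZ_r|+\frac\sigma\theta.
\end{equation}

In the Gaussian case, define the decoder $\tilde\phi(j|z^n)=\bbE[\phi(j|\sqrt{1-\theta}\,z^n+\sqrt\theta\,G)]$. Fix $i$, and let $\mu$ be the mean of $P_{r,i}$ before scaling. After scaling, the output is $Z^n=\mu/\sqrt{1-\theta}+V$. Hence $\tilde\phi(i_{\calD_r}|Z^n)=\bbE[f(V')|V]$, where $f(v)=\phi(i_{\calD_r}|\mu+v)$. Since $\bbE[f(V)]\ge1-\eps$, the claim follows from \eqref{eq:rhc}.
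\end{IEEEproof}

\subsection{The Thinning Lemma}

The following lemma turns a single codebook into a sequence of codes with vanishing maximal error. The cost is $H^\star$ nats per block for each transmitter.

\begin{lemma}\label{lem:thin}
In a discrete or Gaussian network, every separated codebook of length $n$ satisfies
\begin{equation}\label{eq:thinrate}
\left(\frac1n\big|\log M_k-H^\star\big|^+\right)_{k\in[K]}\in\calC.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix $\delta>0$. We use the codebook $N$ times, where $N\to\infty$ with $n$ fixed. This preserves any power constraints. Bold letters denote sequences of $N$ blocks.

\emph{Outer codes.} Call transmitter $k$ \emph{active} if $\log M_k>H^\star+4\delta$. By the Gilbert--Varshamov bound, there is an $\eta>0$ with the following property for all large $N$. Each active $k$ has a set $\calG_k\subset[M_k]^N$ of at least $M_k^Ne^{-N\delta}$ words, with minimum Hamming distance at least $\eta N$. Retain each word of each such set independently with probability
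\begin{equation}
q=e^{-N(H^\star+2\delta)}.
\end{equation}
For inactive $k$, let $\calG_k$ consist of one word, which is always retained. The retained words form the outer codes. With probability tending to $1$, each active transmitter retains at least $\frac12M_k^Ne^{-N(H^\star+3\delta)}$ words.

\emph{Lists.} Fix a receiver $r$. Choose a decoder $\phi$ whose loss in \eqref{eq:Hstar} is less than $H^\star+\delta/2$ for every $i$. By mixing $\phi$ with a small multiple of the uniform distribution, we may assume that it is bounded away from $0$. Let
\begin{equation}\label{eq:list}
\calL(\bfz)=\Big\{\bfj\in\prod_{k\in\calD_r}\calG_k:\ \prod_{s=1}^N\phi(j_s|z_s)\ge e^{-N(H^\star+\delta)}\Big\},
\end{equation}
where $j_s$ and $z_s$ are the inner messages and the output in block $s$. The products in \eqref{eq:list} sum to at most $1$, so $|\calL(\bfz)|\le e^{N(H^\star+\delta)}$. By Hoeffding's inequality, the true $\bfj$ lies in the list with probability tending to $1$, uniformly over the transmitted words.

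\emph{Pairwise tests.} The convex hulls in the definition of separation are disjoint compact convex subsets of an $L^1$ space. Thus there are a constant $\tau>0$ and measurable functions $\psi_{jj'}$ of one output block, with values in $[-1,1]$, such that $\psi_{j'j}=-\psi_{jj'}$ and
\begin{equation}
\bbE_{r,i}[\psi_{jj'}(Z^n)]\ge\tau\quad\text{whenever }i_{\calD_r}=j\ne j'.
\end{equation}
Say that $\bfj$ \emph{beats} $\bfj'$ if $\sum_s\psi_{j_sj'_s}(z_s)>0$. Two distinct tuples in $\prod_{k\in\calD_r}\calG_k$ differ in at least $\eta N$ blocks. By Hoeffding's inequality, the true tuple fails to beat any given competitor with probability at most $e^{-\tau^2\eta N/2}$.

The receiver considers the tuples in $\calL(\bfz)$ whose words were all retained. It outputs the one that beats all the others, if there is one.

\emph{Error analysis.} Fix transmitted words $\bfi\in\prod_k\calG_k$, and let $\bfj=\bfi_{\calD_r}$. For $\bfj'\ne\bfj$, let $\pi(\bfj')$ be the probability, over the channel noise, that $\bfj'$ is in the list and is not beaten by $\bfj$. These numbers do not depend on which words are retained, and
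\begin{equation}\label{eq:pi}
\max_{\bfj'}\pi(\bfj')\le e^{-\tau^2\eta N/2},\qquad q\sum_{\bfj'}\pi(\bfj')\le e^{-N\delta}.
\end{equation}
Let $\xi(\bfj')$ be the indicator that each word of $\bfj'$ that differs from the corresponding word of $\bfj$ is retained. If all words of $\bfi$ are retained, the error probability at receiver $r$ is at most $o(1)+F_{r,\bfi}$, where
\begin{equation}
F_{r,\bfi}=\sum_{\bfj'\ne\bfj}\pi(\bfj')\,\xi(\bfj').
\end{equation}

We bound the moments of $F_{r,\bfi}$. For a positive integer $\ell$,
\begin{equation}\label{eq:expand}
\bbE\big[F_{r,\bfi}^\ell\big]=\sum_{\bfj^{(1)},\ldots,\bfj^{(\ell)}}\ \prod_{a=1}^\ell\pi(\bfj^{(a)})\,q^{v_a},
\end{equation}
where $v_a$ counts the transmitters whose word in $\bfj^{(a)}$ differs from their words in all of $\bfj,\bfj^{(1)},\ldots,\bfj^{(a-1)}$. Given these earlier tuples, at most $\ell^K$ choices of $\bfj^{(a)}$ have $v_a=0$. Every other choice has $q^{v_a}\le q$. Summing \eqref{eq:expand} from $a=\ell$ down to $a=1$, and using \eqref{eq:pi} at each step, gives
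\begin{equation}
\bbE\big[F_{r,\bfi}^\ell\big]\le\left(\ell^Ke^{-\tau^2\eta N/2}+e^{-N\delta}\right)^\ell\le e^{-2\kappa\ell N}
\end{equation}
for large $N$, where $\kappa=\frac13\min\{\tau^2\eta/2,\delta\}$. By Markov's inequality,
\begin{equation}
\bbP\big(F_{r,\bfi}>e^{-\kappa N}\big)\le e^{-\kappa\ell N}.
\end{equation}
There are at most $\prod_kM_k^N$ tuples $\bfi$. Choose $\ell>\kappa^{-1}\sum_k\log M_k$. The union bound then shows that, with probability tending to $1$, $F_{r,\bfi}\le e^{-\kappa N}$ for all $\bfi$ at once.

This holds for each of the finitely many receivers. Hence there are codes of length $nN$ with vanishing maximal error, in which each active transmitter has rate at least $(\log M_k-H^\star-3\delta)/n-o(1)$. Other lengths are reached by padding. Letting $\delta\to0$ proves \eqref{eq:thinrate}.
\end{IEEEproof}

The margin $\tau$ affects how large $N$ must be, but not the rates. This is why an arbitrarily small perturbation will suffice in the Gaussian case.

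\subsection{Relationship to Arbitrarily Varying Channels}

A receiver that wants one message sees an arbitrarily varying channel, with the other messages as the state. Separation is then the condition of Kiefer and Wolfowitz \cite{Kiefer1962}, imposed on every pair of inputs. Ahlswede \cite{Ahlswede1980} found the maximal-error capacity under this condition; see also \cite{Csiszar1981}. For discrete networks with one-message receivers, Lemma~\ref{lem:thin} can be deduced from his theorem. After each receiver is split into one-message receivers, that theorem and Lemma~\ref{lem:smooth} also yield case (a) of Thm.~\ref{thm:fbl} below. For $\eps\ge1/2$ the splitting can destroy separation, and the MAC needs the joint decoder analyzed above.

\section{Finite Blocklength Converse Bound}\label{sec:fbl}

Call a discrete network \emph{identifiable} if each receiver $r$ satisfies at least one of the following conditions:
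\begin{itemize}
\item $\calD_r=[K]$, and the distributions $W_{r,x}$ are distinct for distinct input tuples $x$;
\item the distributions $W_{r,x}$, over all input tuples $x$, are linearly independent.
\end{itemize}
Let $\Gamma=\max_r|\calZ_r|$ for a discrete network, and $\Gamma=\max_{r,k}\frac12\log(1+h_{rk}^2S_k)$ for a Gaussian network.

\begin{theorem}\label{thm:fbl}
Let $\eps\in(0,1)$, and assume one of the following:
\begin{enumerate}
\item[(a)] the network is discrete and $\eps<1/2$;
\item[(b)] the network is discrete and identifiable;
\item[(c)] the network is Gaussian.
\end{enumerate}
Then for every $n$ and every $R\in\calR(n,\eps)$, we have $|R-g(n,\eps)|^+\in\calC$, where
\begin{equation}\label{eq:g}
g(n,\eps)=2\sqrt{\frac\Gamma n\log\frac1{1-\eps}}+\frac2n\log\frac1{1-\eps}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Take a code with maximal error at most $\eps$ and $\log M_k\ge nR_k$. Let $u=\sqrt{\sigma/(n\Gamma)}$ and $\theta=u/(1+u)$. Then
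\begin{equation}\label{eq:theta}
u\Gamma+\frac{\sigma}{n\theta}=2\sqrt{\frac{\Gamma\sigma}n}+\frac\sigma n=g(n,\eps)-\frac\sigma n.
\end{equation}
Since $\theta\le u$, Lemma~\ref{lem:smooth} shows that in the discrete case $H^\star/n$ is at most the quantity in \eqref{eq:theta}.

(a) For $j\ne j'$, consider the function $\phi_r(j|\cdot)-\phi_r(j'|\cdot)$. Under $P_{r,i}$, its mean is at least $1-2\eps>0$ if $i_{\calD_r}=j$, and at most $2\eps-1<0$ if $i_{\calD_r}=j'$. So the codebook is separated, and Lemma~\ref{lem:thin} gives the claim.

(b) By \eqref{eq:collision}, at most $e^\sigma$ messages of one transmitter share a codeword. Keep one message for each codeword. This lowers each rate by at most $\sigma/n$ and does not increase the maximal error. Distinct message tuples now have distinct input sequences. At a receiver satisfying the first identifiability condition, the convex hulls are distinct single points. At a receiver satisfying the second, the $P_{r,i}$ are linearly independent, because tensor products of linearly independent families are linearly independent. In either case the hulls are disjoint. Lemmas~\ref{lem:smooth} and~\ref{lem:thin}, applied to the reduced code, give the claim.

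(c) Suppose first that $P_{r,i}$ and $P_{r,i'}$ have different means whenever $i_{\calD_r}\ne i'_{\calD_r}$. Translates of a Gaussian density by distinct vectors are linearly independent. The codebook is therefore separated, and it remains so when scaled by $(1-\theta)^{-1/2}$. By Lemmas~\ref{lem:smooth} and~\ref{lem:thin}, the point $|R-\sigma/(n\theta)|^+$ lies in the capacity region for the powers $S_k/(1-\theta)$. Transmitting for a fraction $1-\theta$ of the time, and sending zeros otherwise, restores the powers $S_k$. Hence
\begin{equation}
R'=(1-\theta)\Big|R-\frac{\sigma}{n\theta}\Big|^+\in\calC.
\end{equation}
The single-user converse gives $R'_k\le\Gamma$. Since $1/(1-\theta)=1+u$,
\begin{equation}
R_k\le(1+u)R'_k+\frac\sigma{n\theta}\le R'_k+u\Gamma+\frac\sigma{n\theta}\le R'_k+g(n,\eps).
\end{equation}

Now consider a general codebook. Because $h_{rk}\ne0$ for $k\in\calD_r$, each unwanted equality of means is a nontrivial linear condition on the codewords. There are finitely many of these conditions, so an arbitrarily small perturbation within the power constraints removes them all. The distributions $P_{r,i}$ are continuous in total variation. Thus, for any $\eps'\in(\eps,1)$, the perturbed code can be taken to have maximal error at most $\eps'$, and so $|R-g(n,\eps')|^+\in\calC$. Letting $\eps'\to\eps$ completes the proof, since $\calC$ is closed.
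\end{IEEEproof}

\section{Asymptotic Results}\label{sec:asymp}

We first record the immediate consequences of Thm.~\ref{thm:fbl}. We then state two further results, which are proved in Secs.~\ref{sec:pf_formula} and~\ref{sec:pf_backoff}.

\begin{corollary}\label{cor:sc}
In each case of Thm.~\ref{thm:fbl}, \eqref{eq:intro} holds and $\calC(\eps)=\calC$. If the network is Gaussian, or discrete and identifiable, then for each $R\in\bbR_+^K\setminus\calC$ there is a $c>0$ such that every code with rates at least $R$ has maximal error at least $1-e^{-cn}$.
\end{corollary}

To see the last statement, choose $d>0$ with $|R-d|^+\notin\calC$. Then $R\in\calR(n,\eps)$ forces $g(n,\eps)>d$, which bounds $\sigma/n$ from below.

The next theorem describes both $\calC$ and $\calC^+$ for every discrete network. The two formulas differ only in the requirement of separation.

\begin{theorem}\label{thm:formula}
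Consider a discrete network. For a codebook $\mathsf c$ of any length $n$, let $\calR(\mathsf c)$ be the set of $R\in\bbR_+^K$ with $nR_k\le|\log M_k-H^\star|^+$ for all $k$. Then
\begin{equation}\label{eq:formula}
\calC=\cl\bigcup_{\mathsf c\text{ separated}}\calR(\mathsf c),\qquad\calC^+=\cl\bigcup_{\mathsf c}\calR(\mathsf c).
\end{equation}
Moreover, consider MACs on fixed finite alphabets with at least two output letters. A channel $W$ satisfies the strong converse if and only if the map from the channel to $\calC$ is continuous at $W$ in Hausdorff distance.
\end{theorem}

For Gaussian networks and small $\eps$, we can also determine the sign of the second-order term. For a nonzero weight vector $\alpha\in\bbR_+^K$, let $R^\star_\alpha(n,\eps)$ and $C_\alpha$ be the suprema of $\sum_k\alpha_kR_k$ over $\calR(n,\eps)$ and $\calC$, respectively.

\begin{theorem}\label{thm:backoff}
For every Gaussian network and every nonzero $\alpha\in\bbR_+^K$, there are $c,\eps_0>0$ such that for each $\eps<\eps_0$ and all sufficiently large $n$,
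\begin{equation}
R_\alpha^\star(n,\eps)\le C_\alpha-c\sqrt{\frac{\log(1/\eps)}n}.
\end{equation}
\end{theorem}

\subsection{Proof of Thm.~\ref{thm:formula}}\label{sec:pf_formula}

A code with maximal error at most $\eps$ has $H^\star\le n\,g(n,\eps)=O(\sqrt n)$, and it is separated if $\eps<1/2$. This proves that $\calC$ and $\calC^+$ are contained in the corresponding right-hand sides of \eqref{eq:formula}. The reverse inclusion for $\calC$ is Lemma~\ref{lem:thin}.

For $\calC^+$, take any codebook. Construct the outer codes and the lists as in the proof of Lemma~\ref{lem:thin}; these steps do not use separation. Fix $r$, an output $\bfz$, and an active $k\in\calD_r$. At most $e^{N(H^\star+\delta)}$ words of transmitter $k$ occur in $\calL(\bfz)$. The probability that at least $\ell$ of them are retained is therefore at most $e^{-N\delta\ell}$. Choose $\ell>\delta^{-1}n\log\Gamma$. By the union bound, with probability tending to $1$, every list at every receiver contains at most $\ell^K$ tuples of retained words. A receiver that guesses uniformly among these tuples is correct with probability at least $\ell^{-K}-o(1)$, for every transmitted tuple. Thus the rates of the outer codes lie asymptotically in $\calC(1-\frac12\ell^{-K})$. Letting $\delta\to0$ completes the proof of \eqref{eq:formula}.

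We turn to continuity. Let $W$ and $W'$ be MACs whose output distributions are within total variational distance $\nu\le1/2$ for every input tuple. Couple their outputs so that $\bbP(Z_t\ne Z'_t)\le\nu$ for each $t$. By Fano's inequality, for any codebook and any $P_I$,
\begin{equation}
H(I|Z^n)-H(I|Z'^n)\le H(Z'^n|Z^n)\le n\big(H_b(\nu)+\nu\log|\calZ|\big).
\end{equation}
By symmetry and \eqref{eq:primal}, $H^\star/n$ is continuous in the channel, uniformly over all codebooks. So $\calC^+$ is continuous, by \eqref{eq:formula}.

Identifiable MACs are dense, and on them $\calC=\calC^+$ by Corollary~\ref{cor:sc}. Hence if $\calC$ is continuous at $W$, then $\calC(W)=\calC^+(W)$.

Conversely, suppose that $\calC(W)=\calC^+(W)$, and let $W'\to W$. Then $\calC(W')\subset\calC^+(W')$, and the latter converges to $\calC(W)$. In the other direction, $\calC(W)$ is approximated to any given accuracy by finitely many sets $\calR(\mathsf c)$ with $\mathsf c$ separated. These codebooks remain separated for $W'$ near $W$, with nearly the same equivocations. Thus $\calC(W')\to\calC(W)$.

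\subsection{Proof of Thm.~\ref{thm:backoff}}\label{sec:pf_backoff}

Let $C_\alpha(\lambda)$ be the weighted capacity when all powers are multiplied by $\lambda>0$. This function is concave by time sharing. It is unbounded, as one sees by using a single transmitter with $\alpha_k>0$. Therefore there is a $c_0>0$ with
\begin{equation}\label{eq:slope}
C_\alpha(\lambda)\le C_\alpha-c_0(1-\lambda)\quad\text{for }0<\lambda\le1.
\end{equation}

Take a code with maximal error at most $\eps$. Let $\eta=\sqrt{\log(1/\eps)/(2n)}$, with $n$ so large that $\eta^2\le1/2$. Raise the noise variance to $1+\eta$. The likelihood ratio of the new noise to the old has second moment $(1-\eta^2)^{-n/2}$ under the old noise. By the Cauchy--Schwarz inequality, the maximal error is now at most
\begin{equation}
\sqrt\eps\,(1-\eta^2)^{-n/4}\le\sqrt\eps\,e^{n\eta^2/2}=\eps^{1/4}.
\end{equation}
After rescaling, this is a code for unit noise variance and powers $S_k/(1+\eta)$. Lowering the powers does not increase $\Gamma$. So Thm.~\ref{thm:fbl} and \eqref{eq:slope} give
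\begin{equation}
R^\star_\alpha(n,\eps)\le C_\alpha-\frac{c_0\,\eta}{1+\eta}+g(n,\eps^{1/4})\sum_k\alpha_k.
\end{equation}
The limit of $\sqrt n\,g(n,\eps^{1/4})$ as $n\to\infty$ tends to $0$ with $\eps$. The theorem follows with $c=c_0/2$.

\section{A Multiple-Access Channel Without a Strong Converse}\label{sec:example}

The following theorem, with $L=2$, shows that the restriction $\eps<1/2$ in case (a) of Thm.~\ref{thm:fbl} cannot be relaxed.

\begin{theorem}\label{thm:example}
For every integer $L\ge2$, there is a two-user discrete MAC for which
\begin{equation}
\calC(1-1/L)\ne\cl\bigcup_{\eps<1-1/L}\calC(\eps).
\end{equation}
This remains true if the decoder must be deterministic.
\end{theorem}

By \eqref{eq:collision}, it is enough to find rates at which some $L$ message pairs must share an output distribution, while no $L+1$ need to. Gaps of this kind are familiar in zero-error list decoding against an adversary \cite{Elias1988}. Here, however, both users cooperate. Even at nearly full rate, the second user can avoid all but an exponentially small fraction of its input sequences. To overcome this, we make each letter of the second user a long list of channel states, and we let the first user's message select which state applies.

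\subsection{The Channel}

Let $\calV=\bbF_2^L\setminus\{0\}$ and $Q=2^L-1$. The integer $m$ will be chosen below. The first user sends a pair $(w,a)\in[m]\times\bbF_2^L$. The second user sends $y=(y_1,\ldots,y_m)\in\calV^m$. The output is
\begin{equation}
Z=\big(w,\ y,\ \langle a,y_w\rangle,\ U\big),
\end{equation}
where the inner product is over $\bbF_2$, and $U$ is uniform on $[L!]$ and independent of the inputs. The only purpose of $U$ is to let a deterministic decoder break ties evenly. We will show that the rate pair
\begin{equation}\label{eq:pair}
(R_1,R_2)=(\log m+\beta,\ m\log Q),\qquad\beta=\frac1{L+1}\log\frac43,
\end{equation}
distinguishes the two regions in the theorem.

An input sequence of the second user is an $n\times m$ array over $\calV$. A set $\calB$ of arrays \emph{shatters} a set of positions if every assignment of values to those positions occurs in some member of $\calB$. Shattering was used earlier for the zero-error binary adder channel \cite{Ordentlich2016}. The next lemma is proved in the Appendix.

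\begin{lemma}\label{lem:shatter}
For every $Q\ge2$, $b>0$ and $\gamma\in(0,1)$, there is an $m$ with the following property for all $n$. Suppose that $\Omega\subset[m]^n$ has density at least $e^{-bn}$, and that $\calB\subset[Q]^{n\times m}$ has density greater than $e^{-\gamma^2n/8}$. Then there are $w^n\in\Omega$ and $T\subset[n]$, with $|T|\ge(1-\gamma)n$, such that $\calB$ shatters $\{(t,w_t):t\in T\}$.
\end{lemma}

We take $m$ from this lemma, with $b=L\log2$ and $\gamma=\beta/(4b)$.

\subsection{Achievability at Error $1-1/L$}

Independent uniform vectors $a_0,\ldots,a_L\in\bbF_2^L$ are affinely independent with probability $\prod_{s=1}^L(1-2^{-s})>1/4$. For large $n$, draw $\lfloor e^{\beta n}\rfloor$ words independently and uniformly from $(\bbF_2^L)^n$. The expected number of sets of $L+1$ words that are affinely dependent in every coordinate is less than $e^{\beta n(L+1)}(3/4)^n=1$. Fix a choice with no such set.

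The first user sends any $w^n$, together with any of these words $a^n$. The second user sends any array. The receiver learns $w^n$ and the array. At most $L$ words $a^n$ are consistent with the output. Otherwise, in some coordinate, a nonzero linear functional would be constant on $L+1$ affinely independent points. Using $U$, the receiver chooses uniformly among the consistent words. Every message pair is then decoded with probability at least $1/L$, so the pair \eqref{eq:pair} lies in $\calC(1-1/L)$.

\subsection{Converse below Error $1-1/L$}

Suppose that a code has maximal error less than $1-1/L$, and that
\begin{equation}\label{eq:nearrates}
\log M_1\ge n\Big(R_1-\frac\beta4\Big),\qquad\log M_2\ge n\Big(R_2-\frac{\gamma^2}{16}\Big).
\end{equation}
We derive a contradiction for all large $n$. By \eqref{eq:collision}, no $L$ message pairs have the same output distribution. In particular, the sets $\calA$ and $\calB$ of distinct codewords of the two users have at least $M_1/L$ and $M_2/L$ elements. So $\calB$ has density greater than $e^{-\gamma^2n/8}$.

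Let $\calA(w^n)=\{a^n:(w^n,a^n)\in\calA\}$, and let $\Omega=\{w^n:|\calA(w^n)|\ge e^{\beta n/2}\}$. Then
\begin{equation}
\frac1L\,m^ne^{3\beta n/4}\le|\calA|\le m^ne^{\beta n/2}+|\Omega|\,e^{bn},
\end{equation}
so $\Omega$ has density at least $e^{-bn}$. Take $w^n\in\Omega$ and $T$ from Lemma~\ref{lem:shatter}.

A word $a^n$ has at most $e^{b\gamma n}=e^{\beta n/4}$ possible restrictions to the complement of $T$. Hence $\calA(w^n)$ contains $L$ distinct words $a^{(1)},\ldots,a^{(L)}$ that agree outside $T$. For each $t\in T$, the $L-1$ differences $a_t^{(s)}-a_t^{(1)}$ span a proper subspace of $\bbF_2^L$. So some $v_t\in\calV$ is orthogonal to all of them. By shattering, $\calB$ contains an array $y$ with $y_{t,w_t}=v_t$ for all $t\in T$.

For this array, $\langle a_t^{(s)},y_{t,w_t}\rangle$ does not depend on $s$ at any time $t$. This holds on $T$ by the choice of $v_t$, and outside $T$ because the words agree there. We have found $L$ message pairs with the same output distribution, which is the desired contradiction. The margins in \eqref{eq:nearrates} do not depend on the error probability, so Thm.~\ref{thm:example} follows.

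\section{Conclusion}\label{sec:conclusion}

With deterministic encoders and maximal error, a second-order converse can be proved without knowing the capacity region. The bound $\calC+O(1/\sqrt n)$ holds for all discrete multiple-access and interference channels when $\eps<1/2$. It holds for Gaussian channels and identifiable discrete channels when $\eps<1$. At $\eps=1/2$, even the first-order strong converse can fail for a two-user MAC. By Thm.~\ref{thm:formula}, the maximal-error capacity region is therefore not a continuous function of the channel.

Several questions remain. For a general discrete MAC, we have described $\calC(\eps)$ for $\eps<1/2$ and in the limit $\eps\to1$, but we do not know whether it changes only at the points $1-1/L$. We have no matching bound on how fast $\calR(n,\eps)$ fills $\calC$ from the inside. Finally, Lemma~\ref{lem:smooth} needs a guarantee for every message tuple. An average-error code provides one only on a dense set of tuples, which need not be a product set. Wringing overcomes this for the MAC \cite{Ahlswede1982,Kosut}, and we know of no counterpart for the general interference channel.

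\appendix[Proof of Lemma~\ref{lem:shatter}]

We first apply the standard compression argument \cite{Alon1983,Frankl1983}. Fix a position $p$, and group the members of $\calB$ by their values at the other positions. In a group of size $s$, replace the values at $p$ by $1,\ldots,s$. This operation preserves $|\calB|$.

It also creates no new shattered set $S$. This is clear if $p\notin S$. Suppose that $p\in S$ and that the new family shatters $S$. Then every assignment on $S\setminus\{p\}$ occurs in the new family together with the value $Q$ at $p$. The group containing such an array has size $Q$, so it contained all $Q$ values at $p$ before the operation. Thus the old family also shatters $S$.

Each operation that changes $\calB$ lowers the sum of all entries of all its members. We may therefore assume that $\calB$ is closed under decreasing entries. Such a family shatters any set of positions on which one of its members is identically $Q$. So it is enough to find $y\in\calB$ and $w^n\in\Omega$ with $y_{t,w_t}=Q$ for at least $(1-\gamma)n$ values of $t$.

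Let $\Lambda=\exp\{2(b+\log2)/\gamma\}$, and choose $m$ so that
\begin{equation}\label{eq:mchoice}
(1-1/Q)^{m/(2\Lambda)}\le\gamma/4.
\end{equation}
Let $Y$ be uniform on $[Q]^{n\times m}$. We construct $w^n$ one letter at a time. Let $d(w^t)$ be the fraction of the continuations of $w^t$ that lie in $\Omega$. Then $d(w^{t-1})$ is the average of $d(w^{t-1},s)$ over $s\in[m]$. Step $t$ is as follows.
\begin{itemize}
\item If some $s$ has $d(w^{t-1},s)\ge\Lambda\,d(w^{t-1})$, let $w_t$ be the first such $s$, and call the step \emph{heavy}.
\item Otherwise, let $J_t=\{s:d(w^{t-1},s)\ge d(w^{t-1})/2\}$. Averaging gives $m\le\Lambda|J_t|+m/2$, so $|J_t|\ge m/(2\Lambda)$. Let $w_t$ be the first $s\in J_t$ with $Y_{t,s}=Q$. If there is none, let $w_t$ be the first element of $J_t$, and call the step a \emph{miss}.
\end{itemize}
The value of $d$ stays positive, so $w^n\in\Omega$. If there are $h$ heavy steps, then
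\begin{equation}
1=d(w^n)\ge e^{-bn}\,2^{-n}\Lambda^h,
\end{equation}
which gives $h\le\gamma n/2$.

The prefix $w^{t-1}$, and hence $J_t$, depends only on the first $t-1$ rows of $Y$. By \eqref{eq:mchoice}, the conditional probability of a miss given those rows is at most $\gamma/4$. By the Azuma--Hoeffding inequality, more than $\gamma n/2$ misses occur with probability at most $e^{-2n(\gamma/4)^2}=e^{-\gamma^2n/8}$. This is less than the density of $\calB$, so some $y\in\calB$ produces at most $\gamma n/2$ misses. For this array, let $T$ be the set of steps that are neither heavy nor misses. Then $|T|\ge(1-\gamma)n$, and $y_{t,w_t}=Q$ for all $t\in T$.

\end{document}
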